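# The Exact Growth Rate of Branch-and-Bound for Submodular Knapsack under a Gap Tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao, Zhou, Xu and Fu accelerate branch-and-bound for the submodular knapsack problem (SKP) with a tighter upper bound and a new branching method. We determine how far these two components can be improved in the worst case. Let the objective be given by a value oracle on $n$ elements, and let the search stop at a fixed relative gap $0<\varepsilon<1/\mathrm e$. We give an explicit number $B_*(\varepsilon)$ such that every method that branches on elements, and derives each valid upper bound from $2^{o(n)}$ function values, needs $B_*^{\,n-o(n)}$ nodes, even with unit costs. A new bound, computable in expected polynomial time, attains $O(B_*^n)$ nodes for arbitrary costs. We also determine the growth rate of the algorithm of Hao et al. At a 10% gap, its base is $2$ for arbitrary costs and about $1.696$ for unit costs, while $B_*\approx1.555$.

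## 1 Introduction

Let $\mathcal U$ be a universe of $n$ elements, and let $f:2^{\mathcal U}\to\mathbb R$ satisfy $f(\emptyset)=0$. The *marginal gain* of $e$ at $S$ is $f(e|S)=f(S\cup\{e\})-f(S)$. The function is *monotone* if these gains are nonnegative, and *submodular* if they do not increase as $S$ grows. Given such a function, positive costs $w_e$ and a budget $W$, the *submodular knapsack problem* (SKP) asks for a set of cost at most $W$ with the largest value, denoted by $\mathrm{OPT}$.

The SKP can be approximated within $1-1/\mathrm e$ in polynomial time [20]. Better guarantees are obtained by search. The A$^*$ algorithms of [3, 19] accept a target ratio $1-\varepsilon$ as a parameter, and exact branch-and-bound solvers are given in [11, 15, 22]. Hao et al. [11] combine *dual branching* with the *refined subset bound*, which also appears in [21]. When costs are small, this bound is within about $1.582$ times the optimum, so the root already certifies a gap close to $1/\mathrm e$. Further bounds are developed in [23].

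It is natural to ask how much search a smaller gap requires, and how much of it better bounds and branching methods could save. The closest earlier result is due to Nemhauser and Wolsey [16]. For a fixed cardinality budget, they determine the best ratio for each polynomial degree of the query complexity. Exponential query lower bounds above $1-1/\mathrm e$ are also known [13], as are tree size lower bounds for specified linear relaxations [5, 6]. To our knowledge, the base of the exponential has not been determined for any gap between $0$ and $1/\mathrm e$.

We determine it for branch-and-bound in the value oracle model, for every such gap and without complexity assumptions. For $a>0$, let $\beta(a)\in(1,2)$ be the solution of $\beta^{-1}+\beta^{-1-a}=1$. Define

$$
\lambda(\varepsilon)=\max_{0\le x\le 1/2}x\big((1-x)^{1/x}-\varepsilon\big),\qquad
\mu(\varepsilon)=\max_{0\le u\le1}\frac{u\mathrm e^{-u}-\varepsilon}{1+u},
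$$

and put $B_*=\beta(\varepsilon/\lambda)$ and $B_{rs}=\beta(\varepsilon/\mu)$. Our contributions are as follows.

1. **A lower bound for all bounds and branching methods.** If each pruning decision follows from $2^{o(n)}$ function values, then every tree that branches on elements needs $B_*^{\,n-o(n)}$ nodes on some unit-cost instance (Theorem 3). The values and the tree may be chosen with full knowledge of the instance.

2. **A matching algorithm for arbitrary costs.** A *two-sided bound*, combined with branching on the largest marginal gain, needs $O(B_*^n)$ nodes (Theorems 5 and 8). The bound is randomized but always valid, and takes expected polynomial time.

3. **The growth rate of the refined subset bound.** With this bound, the basic and dual branching methods of [11] have worst-case base $B_{rs}>B_*$ for unit costs, and base $2$ for arbitrary costs (Theorem 9). We analyze them without the optional lazy update.

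| Gap $\varepsilon$ | 1% | 5% | 10% | 20% | 30% |
|---|---|---|---|---|---|
| Algorithm of [11], arbitrary costs | 2 | 2 | 2 | 2 | 2 |
| Algorithm of [11], unit costs ($B_{rs}$) | 1.967 | 1.840 | 1.696 | 1.439 | 1.203 |
| Best possible in either case ($B_*$) | 1.946 | 1.755 | 1.555 | 1.250 | 1.057 |

*Table 1: Base of the worst-case number of nodes, rounded.*

## 2 Notations

We fix $0<\varepsilon<1/\mathrm e$, and hidden constants may depend on it. Operations on real numbers have unit cost. In a *unit-cost* instance, all $w_e$ equal $1$ and $W$ is an integer. We write $t_+=\max(t,0)$ and $f(X|S)=f(S\cup X)-f(S)$.

Let $h(x)=(1-x)^{1/x}$, with $h(0)=1/\mathrm e$, and let $\psi(x)=xh(x)$. Since $h(x)<1/\mathrm e$ for $x>0$, we have $0<\lambda<(\mathrm e^{-1}-\varepsilon)/2\le\mu$. As $\beta$ is decreasing, $B_*<B_{rs}$. Put

$$\varepsilon_0=\psi'(1/2)=(2\ln2-1)/4\approx0.0966 .$$

**Lemma 1.** *For all $x\in[0,1]$, the following hold.*

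*(a) If $\varepsilon\ge\varepsilon_0$, then $\psi(x)-\varepsilon x\le\lambda(\varepsilon)$.*

*(b) If $\varepsilon\le\varepsilon_0$, then $\lambda(\varepsilon)=1/8-\varepsilon/2$.*

*(c) $\psi(x)+\psi(1-x)\le1/4$.*

*Proof.* Write $h=\mathrm e^{-J}$, where $J(x)=\sum_{j\ge0}x^j/(j+1)$. The coefficient of $x^j$ in $J'$ is $\frac{j+1}{j+2}$. Its coefficient in $(J')^2$ is therefore at most $\frac{(j+1)^2}{j+2}$, which is less than its coefficient $\frac{(j+1)(j+2)}{j+3}$ in $J''$. Hence $h''=((J')^2-J'')h\le0$, and $\psi''=2h'+xh''<0$.

Thus $\psi(x)-\varepsilon x$ is concave, with derivative $\varepsilon_0-\varepsilon$ at $1/2$. Since $\psi(1/2)=1/8$, all three claims follow. ∎

In particular, $B_*=\beta\big(8\varepsilon/(1-4\varepsilon)\big)$ for gaps up to $\varepsilon_0$.

## 3 The General Scheme of Branch-and-Bound with a Gap

Following [11], a node $T=(S_T,C_T,W_T)$ consists of a selected set, a disjoint candidate set, and the remaining budget $W_T=W-w(S_T)$. Its optimum is

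$$\mathrm{opt}_f(T)=\max\{f(S_T\cup Y):Y\subseteq C_T,\ w(Y)\le W_T\}.$$

The node is *infeasible*, with optimum $-\infty$, if $W_T<0$. The search keeps the value $lb$ of the best solution found. It prunes $T$ if $T$ is infeasible, or if an upper bound $ub(T)\ge\mathrm{opt}_f(T)$ satisfies

$$(1-\varepsilon)\,ub(T)\le lb. \tag{1}$$

On termination, $lb\ge(1-\varepsilon)\mathrm{OPT}$.

**Search Trees.** A *search tree* has root $(\emptyset,\mathcal U,W)$. Each internal node picks a candidate and has two children, one selecting it and one discarding it.

Both branching methods of [11] fit this scheme. Given ordered candidates $c_1,c_2,\dots$, a child in basic branching discards $c_1,\dots,c_{i-1}$ and selects $c_i$. A child in dual branching selects $c_1,\dots,c_i$ and discards $c_{i+1}$. Basic branching orders the candidates by the unit gain $f(e|S_T)/w_e$, and dual branching uses the order in which the unit-gain greedy heuristic selects them. Each step consists of at most $n$ binary steps.

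**Admissible Bounds.** To cover all bounding procedures at once, we restrict only the number of function values behind a pruning decision.

**Definition.** *A node $T$ is $Q$-closable if there are at most $Q$ subsets of $\mathcal U$ such that every monotone submodular $f'$ that has $f'(\emptyset)=0$ and agrees with $f$ on them satisfies $(1-\varepsilon)\,\mathrm{opt}_{f'}(T)\le\mathrm{OPT}$. Here $\mathrm{OPT}$ refers to $f$.*

If the validity of $ub(T)$ follows from $Q$ values of $f$ and (1) holds, then $T$ is $Q$-closable, because $lb\le\mathrm{OPT}$. The values may come from any part of the search, and the sets may be infeasible or lie outside the node.

**Counting Nodes.** Call $T$ *$(q,m)$-early* if $|S_T|\le q$ and $|S_T|+|C_T|\ge q+m$.

**Lemma 2.** *Fix $a>0$ and $b\ge0$. Put $\beta=\beta(a)$, $p=\beta^{-1-a}$ and $\theta=p/(1+ap)$.*

*(a) A search tree has $O(\beta^n)$ nodes with $|C_T|>a|S_T|-b$.*

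*(b) Let $q=\theta n+O(D)$ and $m=a\theta n+O(D)$ be integers, where $1\le D=o(n)$. A search tree with no $(q,m)$-early leaf has at least $\beta^n2^{-O(D+\log n)}$ leaves.*

*Proof.* (a) Give $T$ the weight $\beta^{|C_T|-a|S_T|}$. Its children have $\beta^{-1}$ and $\beta^{-1-a}$ times this weight, and these factors sum to $1$. The nodes to be counted form a subtree containing the root. Attach their missing children formally, so that all of them become internal. The new leaves have total weight $\beta^n$, and each has weight above $\beta^{-b-1-a}$. They outnumber the internal nodes.

(b) A sequence of $n-m$ decisions with exactly $q$ selections passes only through early nodes. Hence there are at least $\binom{n-m}{q}$ leaves. With $N=n/(1+ap)$, we have $n-m=N+O(D)$ and $q=pN+O(D)$. By Stirling's formula and $1-p=\beta^{-1}$, the binomial coefficient is within a factor $2^{O(D+\log n)}$ of

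$$\big(p^{-p}(1-p)^{-(1-p)}\big)^N=\beta^{((1+a)p+1-p)N}=\beta^n. \qquad ∎$$

## 4 The Lower Bound

**Theorem 3.** *Let $1\le Q=2^{o(n)}$. For all large $n$, there is a unit-cost instance on which every search tree whose leaves are all $Q$-closable has at least*

$$B_*^{\,n}\,2^{-O(\sqrt{n\log 2Q})}$$

*leaves.*

**The Instance.** Take integers $q\ge0$ and $1\le r\le m/2$ with $q+m\le n$. Put $\kappa=r/m$, $d=1/\kappa\ge2$ and $s_0=1+q/m$. Write $\bar s=\min(1,s_+)$, and define

$$\Lambda(s)=\bar s^{\,d}+d(s-1)_+,\qquad f(X)=q+r-r\,\Lambda\!\left(s_0-\frac{|X|}{m}\right),\qquad W=q+r .$$

Since $\Lambda$ is convex and nondecreasing, $f$ is monotone and submodular. Moreover, $f(X)=|X|$ for $|X|\le q$, and

$$\mathrm{OPT}=q+r-r\,h(\kappa). \tag{2}$$

We show that a much better solution could be hidden in any early node. An initial linear segment is used in [16], and hidden solutions with a product form are used in [8, 14]. Here one function must serve all early nodes, and the hidden solution must escape queries made anywhere in $\mathcal U$.

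**Lemma 4.** *Let $0<\tau<1$, and let $S,C$ be disjoint sets of sizes $q,m$. Given fewer than $\exp(\tau^2r/2)$ subsets of $\mathcal U$, there are a set $Z\subseteq C$ of size $r$ and a monotone submodular $f_Z$ that agrees with $f$ on these subsets and on $\emptyset$, with*

$$f_Z(S\cup Z)\ge q+r-\tau r .$$

*Proof.* For $(u,v)\in\mathbb R^2$, put $s=\kappa u+(1-\kappa)v$ and

$$
M(u,v)=\begin{cases}\Lambda(s),&u\ge v,\\ \bar u\,\bar v^{\,d-1}+(u-1)_++(d-1)(v-1)_+,&u\le v.\end{cases}
$$

The two expressions agree when $u=v$, so $M$ is continuous. On each axis-parallel line, apart from finitely many points, the derivative along the line is $\partial_uM=M_1$ or $\partial_vM=(d-1)M_2$. Here $M_1=M_2=\bar s^{\,d-1}$ for $u\ge v$. For $u\le v$, with $0^0=1$,

$$
M_1=\begin{cases}0,&u\le0,\\ \bar v^{\,d-1},&u>0,\end{cases}\qquad
M_2=\begin{cases}\bar u\,\bar v^{\,d-2},&v<1,\\ 1,&v\ge1.\end{cases}
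$$

Because $d\ge2$, both functions are nonnegative and nondecreasing in each variable on either half-plane. Their definitions agree on the diagonal, so they have these properties on all of $\mathbb R^2$. Thus, for fixed $\xi,\zeta\ge0$, the increment

$$
M(u+\xi,v+\zeta)-M(u,v)=\int_0^\xi M_1(u+t,v)\,dt+(d-1)\int_0^\zeta M_2(u+\xi,v+t)\,dt \tag{3}
$$

is nonnegative and nondecreasing in $(u,v)$.

For $Z\subseteq C$ of size $r$, define

$$
\begin{aligned}
u(X)&=s_0+(1-\kappa)\tau-\frac{|X\cap Z|}{r}-\frac{|X\setminus C|}{m},\\
v(X)&=s_0-\kappa\tau-\frac{|X\cap(C\setminus Z)|}{m-r}-\frac{|X\setminus C|}{m},\\
f_Z(X)&=q+r-r\,M(u(X),v(X)).
\end{aligned}
$$

Adding a given element to $X$ subtracts a fixed nonnegative vector from $(u,v)$. By (3), $f_Z$ is monotone and submodular. At $X=S\cup Z$, we have $u=(1-\kappa)\tau\le v=1-\kappa\tau$. Hence $M\le\tau$, which gives the claimed value.

Finally, $\kappa u(X)+(1-\kappa)v(X)=s_0-|X|/m$. So $f_Z(X)=f(X)$ unless $u(X)<v(X)$, that is, unless

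$$|X\cap Z|-\kappa|X\cap C|>(1-\kappa)\tau r .$$

This never holds for $X=\emptyset$. For a fixed $X$ and a uniformly random $Z$, Hoeffding's inequality for sampling without replacement [12] bounds its probability by

$$\exp(-2(1-\kappa)^2\tau^2r)\le\exp(-\tau^2r/2).$$

A union bound gives the required $Z$. ∎

*Proof of Theorem 3.* Let $a=\varepsilon/\lambda$, take $\theta$ from Lemma 2, and let $x^*\in(0,1/2]$ attain $\lambda$. Set

$$m=\lfloor a\theta n\rfloor,\qquad r=\lfloor x^*m\rfloor,\qquad \tau=\sqrt{2\ln(2Q)/r}=o(1).$$

Let $q$ be the largest integer with

$$\varepsilon q<r\,(h(\kappa)-\varepsilon-\tau). \tag{4}$$

Since $r(h(\kappa)-\varepsilon)=\lambda m+O(1)=\varepsilon\theta n+O(1)$, we have $q=\theta n+O(\sqrt{n\log2Q})$. As $(1+a)\theta<1$, the instance is well defined for large $n$.

Let $T$ be $(q,m)$-early. Choose disjoint $S,C\subseteq S_T\cup C_T$ of sizes $q,m$, with $S\supseteq S_T$. For any $Q$ subsets, Lemma 4 gives a function $f_Z$ that agrees with $f$ on them. The set $S\cup Z$ is a solution of $T$. By (4) and (2),

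$$(1-\varepsilon)\,\mathrm{opt}_{f_Z}(T)\ge q+r-\varepsilon(q+r)-\tau r>\mathrm{OPT}.$$

So no early node is $Q$-closable, and Lemma 2(b) completes the proof. ∎

The reduction rules of [11] do not avoid this bound. All candidates at early nodes have positive gain, and the other rules discard a child by infeasibility or by an upper bound.

## 5 Upper Bound Estimation

Fix a feasible node $T$. Write $C=C_T$, $m=|C|$, $g(\cdot)=f(\cdot|S_T)$ and $g(e)=g(\{e\})$. Let $\gamma=\max_{e\in C}g(e)$, with $\gamma=0$ if $C$ is empty. Let

$$P=\Big\{x\in[0,1]^C:\sum_ew_ex_e\le W_T\Big\}.$$

**Refined Subset Bound.** Every $X\subseteq\mathcal U$ gives a *single-subset bound*

$$ub_X(T)=f(S_T\cup X)+\max_{x\in P}\sum_{e\in C}x_e\,f(e|S_T\cup X).$$

The bound $ub_{rs}$ of [11] is its minimum over the prefixes $X$ of the greedy solution at $T$.

**Two-Sided Bound.** For $X\subseteq C$, consider the affine functions

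$$
\begin{aligned}
L_X(x)&=g(X)+\sum_{e\notin X}x_e\,g(e|X),\\
R_X(x)&=g(X)+\sum_{e\notin X}x_e\,g(e)-\sum_{e\in X}(1-x_e)\,g(e|X\setminus\{e\}).
\end{aligned}
$$

We call them *cuts*. Each cut is at least $g(Y)$ at the indicator vector of every $Y\subseteq C$ [18], and its gradient lies in $[0,\gamma]^C$. Hence any cuts $\ell_1,\dots,\ell_N$ give a valid bound

$$ub_{ts}(T)=f(S_T)+\max_{x\in P}\frac1N\sum_{i=1}^N\ell_i(x), \tag{5}$$

whose evaluation is one fractional knapsack problem. Combining such cuts is a known idea [17, 23]. What we need is a choice of cuts with the following guarantee.

**Theorem 5.** *In expected polynomial time, one can find at most $n^2$ cuts and a feasible solution $S'$ such that*

$$(1-\varepsilon)\,ub_{ts}(T)\le f(S')-\varepsilon f(S_T)+(\lambda m+3)\gamma .$$

Let $G(x)$ be the expected value of $g$ on a set containing each $e$ independently with probability $x_e$. We first compare the cuts with $G$. The next lemma refines the Poisson clock argument of [2] by starting each element's clock at its own time. The function $h$ also arises in the analysis of measured continuous greedy [7].

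**Lemma 6.** *Let $x\in[0,1]^C$ and $0\le\eta<1$. Draw $s$ uniformly from $(\eta,1]$, and put each $e$ into $X$ independently with probability $y_e(s)=\big(1-(1-x_e)s^{-x_e}\big)_+$. Then*

$$(1-\eta)\,\mathbb E[L_X(x)]\le G(x)+\sum_{e\in C}g(e)\,\big(\psi(x_e)-\eta x_e\big)_+ .$$

*Proof.* Conditioning on $s$ gives

$$\mathbb E[L_X(x)\mid s]=G(y(s))+\sum_ex_e(1-y_e(s))\,\partial_eG(y(s)).$$

If $s>h(x_e)$, then $x_e(1-y_e)=s\,y_e'$. If $s<h(x_e)$, then $y_e=y_e'=0$, and the term of $e$ is at most $x_eg(e)$ by submodularity. Thus, for all but finitely many $s$,

$$\mathbb E[L_X(x)\mid s]\le\frac{d}{ds}\big[s\,G(y(s))\big]+\sum_{e:\,s<h(x_e)}x_e\,g(e).$$

Integrate over $(\eta,1]$, using $y(1)=x$ and $G\ge0$. ∎

For small gaps, $\psi(x)-\varepsilon x$ peaks above $x=1/2$, so Lemma 6 alone does not match Theorem 3. The cuts $R_X$ close this difference.

**Lemma 7.** *For every $x\in[0,1]^C$, one can sample in polynomial time a cut $\ell$ with*

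$$(1-\varepsilon)\,\mathbb E[\ell(x)]\le G(x)+\lambda(\varepsilon)\,m\gamma .$$

*Proof.* For $\varepsilon\ge\varepsilon_0$, combine Lemma 6 with Lemma 1(a).

For $\varepsilon<\varepsilon_0$, define $g^\#(Y)=g(C\setminus Y)-g(C)+\sum_{e\in Y}g(e)$. For $e\notin Y$,

$$g^\#(e|Y)=g(e)-g\big(e\,\big|\,C\setminus(Y\cup\{e\})\big).$$

So $g^\#$ is monotone and submodular, with $g^\#(\emptyset)=0$ and $g^\#(e)\le g(e)$. Define $L^\#$ and $G^\#$ from $g^\#$. Substitution gives

$$L^\#_{C\setminus X}(\mathbf 1-x)-G^\#(\mathbf 1-x)=R_X(x)-G(x).$$

Lemma 6, applied to $g^\#$ at $\mathbf 1-x$ with $\eta=0$, therefore yields a random $X$ with

$$\mathbb E[R_X(x)]\le G(x)+\sum_eg(e)\,\psi(1-x_e).$$

Let $\ell'$ be, with equal probability, this cut or the cut of Lemma 6 for $g$ at $x$ with $\eta=0$. Let $\ell''$ be the cut already obtained for the gap $\varepsilon_0$. By Lemma 1,

$$
\mathbb E[\ell'(x)]\le G(x)+\tfrac18m\gamma,\qquad
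(1-\varepsilon_0)\,\mathbb E[\ell''(x)]\le G(x)+\big(\tfrac18-\tfrac{\varepsilon_0}2\big)m\gamma .
$$

Add these inequalities with weights $1-\varepsilon/\varepsilon_0$ and $\varepsilon/\varepsilon_0$. The coefficients on the left sum to $1-\varepsilon$, so after normalization they define a mixture $\ell$ of $\ell'$ and $\ell''$. By Lemma 1(b), the right side is $G(x)+\lambda(\varepsilon)m\gamma$. ∎

*Proof of Theorem 5.* If $\gamma=0$, use $L_\emptyset$ and $S'=S_T$. Assume $\gamma>0$.

We first round a given $x\in P$ by pipage rounding [1]. While two coordinates $i,j$ are fractional, move along the direction $\pm(\mathbf 1_i/w_i-\mathbf 1_j/w_j)$ until one becomes integral. Choose the sign at random so that the expected move is zero. The cost is preserved, and $G$ is convex along this direction by submodularity. At most one fractional coordinate remains, and setting it to zero loses at most $\gamma$. We obtain $Y\subseteq C$ with $w(Y)\le W_T$ and $\mathbb E[g(Y)]\ge G(x)-\gamma$.

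Sample $\ell$ by Lemma 7. Cuts are nonnegative on $[0,1]^C$, so the variable $(1-\varepsilon)\ell(x)-g(Y)+m\gamma$ is nonnegative. Its mean is at most $(\lambda m+m+1)\gamma$. By Markov's inequality,

$$(1-\varepsilon)\,\ell(x)\le g(Y)+(\lambda m+2)\gamma \tag{6}$$

holds with probability at least $1/(\lambda m+m+2)$. We repeat the sampling until (6) holds.

We now choose the points $x$ by projected gradient ascent [24]. Let $N=m^2$, $\rho=1/(m\gamma)$ and $x^1=0$. Given $x^i$, find $(\ell_i,Y_i)$ satisfying (6) at $x^i$, and let $x^{i+1}$ be the Euclidean projection of $x^i+\rho\nabla\ell_i$ onto $P$. For every $x\in P$,

$$\|x^{i+1}-x\|^2\le\|x^i-x\|^2-2\rho\big(\ell_i(x)-\ell_i(x^i)\big)+\rho^2m\gamma^2 .$$

Summing and using $\|x^1-x\|^2\le m$, we obtain

$$\frac1N\sum_i\ell_i(x)\le\frac1N\sum_i\ell_i(x^i)+\gamma. \tag{7}$$

Let $S'$ be the best of the sets $S_T\cup Y_i$. Combining (5), (6) and (7) proves the theorem. ∎

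## 6 The Branching Method

**Largest-Gain Branching.** At each feasible node, compute $ub_{ts}$, update $lb$ with $S'$, and test (1). If the node survives, branch on a candidate with the largest gain $f(e|S_T)$, regardless of its cost.

**Theorem 8.** *For arbitrary positive costs, this algorithm finds a solution of value at least $(1-\varepsilon)\mathrm{OPT}$ and visits $O(B_*^n)$ nodes on every run. Each node takes expected polynomial time, and each leaf is $O(n^3)$-closable.*

*Proof.* When an element of $S_T$ was selected, its gain was at least that of every element now in $C_T$. Gains only decrease, so

$$f(S_T)\ge|S_T|\,\gamma. \tag{8}$$

By Theorem 5, the node is pruned whenever $\lambda|C_T|+3\le\varepsilon|S_T|$. Lemma 2(a), with $a=\varepsilon/\lambda$ and $b=3/\lambda$, bounds the number of internal nodes. Each bound uses at most $n^2$ cuts, and each cut depends on $O(n)$ values. ∎

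Theorems 3 and 8 together show that $B_*$ is the optimal base.

**Comparison with the Basic and Dual Branching Methods.** Let *basic-rs* and *dual-rs* be the algorithms of [11] that use the greedy primal heuristic and $ub_{rs}$. We run them with test (1) and exact marginal gains.

**Theorem 9.**

*(a) On unit-cost instances, basic-rs and dual-rs visit $O(nB_{rs}^n)$ nodes.*

*(b) For all large $n$, there is a unit-cost instance on which every search tree whose feasible leaves are pruned by single-subset bounds has at least $B_{rs}^n/n^{O(1)}$ leaves.*

*(c) For every $n\ge3$, there is an instance with two distinct costs on which basic-rs and dual-rs each visit at least $2^{n-2}$ nodes.*

*Proof.* (a) Consider a node with $m$ candidates and remaining budget $r$, and let $U=ub_{rs}(T)-f(S_T)$. If $r=0$ or $m\le r$, the bound equals the greedy value and the node is pruned.

Otherwise, let $X_t$ be the greedy prefix of size $t$. For $t<r$, the bound at $X_t$ gives

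$$U-g(X_t)\le\min(r,m-t)\,\big(g(X_{t+1})-g(X_t)\big).$$

Put $j=\min(r,m-r)$ and $u=j/r$. Iterating this inequality yields

$$U-g(X_r)\le U\Big(1-\frac1r\Big)^{j}\prod_{t=j}^{r-1}\Big(1-\frac1{m-t}\Big)\le U\,u\mathrm e^{-u}.$$

Since $U\le r\gamma$ and $(1+u)r\le m$,

$$(1-\varepsilon)U-g(X_r)\le U(u\mathrm e^{-u}-\varepsilon)\le\mu m\gamma .$$

With unit costs, both methods always select a remaining candidate of largest gain, so (8) holds. The node is therefore pruned if $\mu m\le\varepsilon|S_T|$. By Lemma 2(a), $O(B_{rs}^n)$ nodes are expanded, each with at most $n+1$ children.

(b) Let $a=\varepsilon/\mu$, take $\theta$ from Lemma 2, and let $u^*$ attain $\mu$. Set

$$m=\lfloor a\theta n\rfloor,\qquad r=\lceil m/(1+u^*)\rceil,\qquad j=m-r\le r,\qquad \delta_t=(1-1/r)^{\min(t,j)}.$$

Let $q$ be the largest integer with $\varepsilon(q+r)<j\delta_j$. Since $j\delta_j-\varepsilon r=\mu m+O(1)$, we have $q=\theta n+O(1)$.

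Take $W=q+r$ and $f(X)=\phi(|X|)$, where $\phi(s)=s$ for $s\le q$ and $\phi(q+t+1)-\phi(q+t)=\delta_t$ for $t\ge0$. The increments are positive and nonincreasing, so $f$ is monotone and submodular. Summing them gives

$$\phi(q+t)+\min(r,m-t)\,\delta_t=q+r\qquad(t\ge0). \tag{9}$$

In particular, $\mathrm{OPT}=q+r-j\delta_j<(1-\varepsilon)(q+r)$.

Let $T$ be $(q,m)$-early, let $X\subseteq\mathcal U$, and put $s=|S_T\cup X|$. At least $q+m-s$ candidates lie outside $X$, and $W_T\ge\max(r,q+r-s)$. If $s\le q$, these candidates have gain $1$, so $ub_X(T)\ge q+r$. If $s>q$, the same conclusion follows from (9). Thus no early node is pruned, and Lemma 2(b) applies.

(c) Let $f$ be additive and $W=1.9$. Two *heavy* elements each have value $1$ and cost $1$. The other $n-2$ elements are identical and *light*, with total value $0.1$ and total cost $0.05$. Then $\mathrm{OPT}=1.1$.

While both heavy elements are candidates, $W_T\ge1.85$ and every single-subset bound is at least $1.85$. So are the fractional knapsack bounds in the reduction rules of [11]. Since $1.85(1-1/\mathrm e)>1.1$, no such node is pruned or reduced.

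Light elements have the larger unit gain, so both methods order them first. A node with both heavy candidates and $k$ light candidates therefore has, for each $i<k$, a child with both heavy candidates and $i$ light candidates. By induction, its subtree has at least $2^k$ nodes. ∎

## 7 Conclusion and Discussion

For every fixed gap between $0$ and $1/\mathrm e$, the optimal worst-case base of branch-and-bound for the SKP is $B_*(\varepsilon)$, among methods that branch on elements and derive each bound from subexponentially many oracle values. Arbitrary costs have the same optimal base as unit costs. The algorithm of [11] reaches this base after two changes: averaging cuts, with the accompanying rounding heuristic, and branching by gain instead of unit gain. By Theorem 9(b), a better choice of a single subset would not be enough.

Hao et al. suggest matroid constraints as a further direction, and the same base is optimal there. The instance of Theorem 3 is a uniform matroid. Theorem 5 uses $P$ only for linear optimization, projection and rounding. For matroid polytopes, the first two take polynomial time [9, 10], and randomized rounding in polynomial time loses nothing in expectation [4].

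Our lower bound does not cover branching on general linear inequalities, searches that do not partition the solutions, or bounds that use an explicit description of $f$. Determining the base for explicit objectives, such as weighted coverage and facility location, remains open.
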